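# The price of keeping the optimum in linear-in-parameter bandits with compact decision sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner samples decisions from a compact set and observes Gaussian rewards of known variance $\sigma^2$. The mean reward is linear in $f$ known features, with an unrestricted unknown parameter. The usual probably approximately correct (PAC) goal is one $\varepsilon$-optimal decision. Bhat and Amballa require a set that contains every optimal decision and only $\varepsilon$-optimal ones. We ask how many extra samples this costs.

We determine the sample complexity of both tasks at every instance as the error probability $\delta$ tends to zero. Their ratio never exceeds $9+4\sqrt5\approx17.94$, and this constant is best possible already for polynomial rewards of degree five. At finite $\delta$, a single algorithm comes arbitrarily close to this factor against every PAC algorithm for one decision, up to an additive term of order $f^2(1+\sigma^2/\varepsilon^2)$. For $\varepsilon\le\sigma$, that order cannot be improved in general. For $\delta\le1/25$, an algorithm tuned to one instance, but correct on all, needs only a universal factor and $O(f)$ further samples.

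## 1 INTRODUCTION

A seller who experiments with prices may want a shortlist instead of a single recommendation. A useful shortlist contains no bad price and does not lose the best one. Bhat and Amballa [2022] built both demands into their PAC criterion for linear-in-parameter bandits on continuous decision sets. Their algorithm, VSBAI, meets the criterion with a number of samples that does not depend on the instance. Their lower bound compares two instances with disjoint sets of $\varepsilon$-optimal decisions, so it applies equally to a learner who returns one decision. Neither result says what it costs to keep the optimum in the set.

One might expect the cost to grow with the dimension, since a shortlist makes a claim about every decision. We show that the multiplicative cost is bounded, and we find the best constant.

Retaining the best alternative is the aim of subset selection [Gupta, 1965]. Elimination algorithms for finite linear bandits, such as that of Fiez et al. [2019], also retain it, with guarantees that lose logarithmic factors. Finding all $\varepsilon$-good arms among finitely many is studied by Mason et al. [2020], Al Marjani et al. [2022] and Li et al. [2025].

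For one $\varepsilon$-optimal arm among finitely many, exact high-confidence results are due to Degenne and Koolen [2019], Garivier and Kaufmann [2021] and, in linear models, Jourdan and Degenne [2022]. Poiani et al. [2025] allow infinitely many answers with finitely many arms. On continuous sets, Jedra and Proutiere [2020] treat the sphere, and Maiti et al. [2026] study worst-case complexity. We know of no earlier sharp comparison of the two tasks.

Our results are as follows. The lower bounds, and comparisons that use them, assume Gaussian noise.

1. We find the exact high-confidence complexity of both tasks on every compact decision set (Theorems 3.1 and 4.1).
2. We bound their ratio by $9+4\sqrt5$ (Theorem 5.2) and show that no smaller constant works (Theorem 6.1). We also find the best constant when the set must contain all $\kappa\varepsilon$-optimal decisions, for each $\kappa\in[0,1)$.
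3. We prove a finite-confidence version with essentially the same constant (Theorem 5.3). Its additive term has optimal order when $\varepsilon\le\sigma$ (Proposition 5.4).
4. For $\delta\le1/25$, we give a black-box reduction, tuned to one instance, with a dimension-free factor and an additive term $3f+6$ (Theorem 5.5).

All but the shortest proofs appear in the appendices.

## 2 PROBLEM SETUP

Let $\mathcal D$ be a compact subset of a Euclidean space, possibly finite. Let $\phi:\mathcal D\to\mathbb R^f$ be continuous and nonconstant, with $\phi(\mathcal D)$ spanning $\mathbb R^f$. For $\mu\in\mathbb R^f$, put
$$g_\mu(s)=\mu^T\phi(s),\qquad \Delta_\mu(s)=\max_{\mathcal D}g_\mu-g_\mu(s),\qquad \mathcal O_\varepsilon(\mu)=\{s:\Delta_\mu(s)\le\varepsilon\}.$$
At time $t$ the learner chooses $s_t$ and observes $y_t=g_\mu(s_t)+\eta_t$. The number $\sigma>0$ below is known.

**Assumption 1.** The $\eta_t$ are independent and $\sigma$-sub-Gaussian.

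**Assumption 2.** The $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables.

Fix $\varepsilon>0$ and $\kappa\in[0,1)$. We consider two tasks.

- In the **point task**, an answer $\hat s\in\mathcal D$ is correct for $\mu$ if $\hat s\in\mathcal O_\varepsilon(\mu)$.
- In the **set task**, an answer $\mathcal F\subseteq\mathcal D$ is correct for $\mu$ if $\mathcal O_{\kappa\varepsilon}(\mu)\subseteq\mathcal F\subseteq\mathcal O_\varepsilon(\mu)$.

The criterion of Bhat and Amballa [2022] is the set task with $\kappa=0$.

An algorithm samples adaptively, possibly at random, and answers at a stopping time $\tau$. Correctness is assumed jointly measurable in the parameter and the history. The algorithm is **$\delta$-PAC** if, for every $\mu\in\mathbb R^f$, it stops almost surely and errs with probability at most $\delta$. Throughout,
$$\ell=\ln(1/\delta),\qquad\varepsilon_0=(1-\kappa)\varepsilon,$$
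and $c$ denotes absolute constants.

Let $\mathcal M$ be the convex hull of $\{\phi(s)\phi(s)^T:s\in\mathcal D\}$. It is compact, and we call its elements designs. Write
$$\|u\|_A^2=u^TAu,\qquad E(A,r)=\{u:\|u\|_A\le r\},\qquad B(b)=\{u:\|g_u\|_\infty\le b\}.$$
By Kiefer and Wolfowitz [1960], there is a nonsingular $A_0\in\mathcal M$ such that
$$\|u\|_A\le\|g_u\|_\infty\le\sqrt f\,\|u\|_{A_0}\qquad(u\in\mathbb R^f,\ A\in\mathcal M).\tag{1}$$

Call a nonempty set $Z\subseteq\mathbb R^f$ **solvable** if one answer is correct for all its elements. For the point task this means $\bigcap_{\zeta\in Z}\mathcal O_\varepsilon(\zeta)\ne\emptyset$. For the set task it means
$$\mathcal O_{\kappa\varepsilon}(\zeta)\subseteq\mathcal O_\varepsilon(\zeta')\quad\text{for all }\zeta,\zeta'\in Z,\tag{2}$$
and the same intersection is then a correct answer. For either task and $0\le b\le\varepsilon_0/8$, define
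$$r(\mu,b)=\sup\{r:\ \mu+B(b)+E(A,r)\text{ is solvable for some }A\in\mathcal M\},$$
$$r(\mu)=r(\mu,0),\qquad T(\mu)=2\sigma^2/r(\mu)^2.$$
Subscripts $\mathrm{pt}$ and $\mathrm{set}$ indicate the task.

**Lemma 2.1.** *The following hold for either task.*

1. $\max\{\varepsilon_0/(8\sqrt f),\ r(\mu)-b\}\le r(\mu,b)\le r(\mu)<\infty$.
2. *Every unsolvable set has a finite unsolvable subset.*

For example, take two independent arms with gap $\Delta$, and $\kappa=0$. Then $T_{\rm pt}=8\sigma^2/(\varepsilon+\Delta)^2$ and $T_{\rm set}=8\sigma^2/\max\{\Delta,\varepsilon-\Delta\}^2$. The ratio reaches $9$ at $\Delta=\varepsilon/2$.

## 3 LOWER BOUNDS

The first bound extends that of Degenne and Koolen [2019] to infinitely many decisions and answers in our model.

**Theorem 3.1.** *Suppose Assumption 2 holds. For either task, every family of $\delta$-PAC algorithms satisfies $\liminf_{\delta\to0}\mathbb E_\mu\tau/\ell\ge T(\mu)$ for every $\mu$.*

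For the point task, nearly the same leading constant holds at finite confidence.

**Theorem 3.2.** *Suppose Assumption 2 holds, and let $\gamma\in(0,1/6)$. Every $\delta$-PAC algorithm for the point task satisfies, for every $\mu$,*
$$\mathbb E_\mu\tau\ge(1-6\gamma)\,T_{\rm pt}(\mu)\Big(\ell-\frac{15f}{\gamma}\ln\frac1\gamma\Big).$$

## 4 A MATCHING ALGORITHM

Algorithm 1 guesses the parameter and then tests the guess, following the explore-then-verify pattern of Karnin [2016] and Chen et al. [2017].

By Carathéodory's theorem, each design is a convex combination $A=\sum_i\lambda_i\phi(p_i)\phi(p_i)^T$ with at most $2f^2$ terms. To **play $nA$** is to sample each $p_i$ exactly $\lceil n\lambda_i\rceil$ times. This takes at most $n+2f^2$ samples.

**Algorithm 1** (for either task)

1. **Input:** $\varepsilon,\kappa,\delta,\sigma$ and $\gamma\in(0,1/14]$.
2. Set $b=\gamma\varepsilon_0/8$, $n_0=18\sigma^2f^2/(\gamma b^2)$ and $j=1$.
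3. Play $n_0A_0$. Round the least-squares estimate from these samples to $\nu\in\mathbb Q^f$, moving it by an element of $B(b/3)$.
4. Put $r=(1-\gamma)r(\nu,b)$. Choose $A\in\mathcal M$ and an answer that is correct throughout $\nu+B(b)+E(A,r)$.
5. Put $n=\dfrac{2\sigma^2}{(1-\gamma)r^2}\ln\dfrac{2^j\gamma^{-f/2}}{\delta}$.
6. Play $n_0A_0$ and $nA$. Let $\hat\mu$ be the least-squares estimate from these new samples.
7. If $\hat\mu-\nu\in B(b)$, **return** the chosen answer. Otherwise increase $j$ by one and go to step 3.

The rounding only ensures measurability. We make no claim that step 4 is computationally efficient.

**Theorem 4.1.** *Suppose Assumption 1 holds. Algorithm 1 is $\delta$-PAC for either task. With $\gamma=\min\{1/14,\ell^{-1/4}\}$, it satisfies $\limsup_{\delta\to0}\mathbb E_\mu\tau/\ell\le T(\mu)$ for every $\mu$.*

Under Gaussian noise, $T_{\rm pt}$ and $T_{\rm set}$ are therefore the exact high-confidence complexities.

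## 5 THE PRICE OF THE SET TASK

### 5.1 High confidence

The comparison rests on one inequality between gaps. Its proof uses the classical fact that a nonnegative affine function varies by a bounded factor on the middle part of a segment.

**Lemma 5.1.** *Let $K=-K$ be convex and let $\alpha>0$. Suppose $\mathcal O_\alpha(\xi)\cap\mathcal O_\alpha(\xi')\neq\emptyset$ for all $\xi,\xi'\in\mu+K$. Let $\rho\in(0,1)$ and $q=(1+\rho)/(1-\rho)$. Then, for all $\zeta,\zeta'\in\mu+\rho K$ and $s\in\mathcal D$,*
$$\Delta_{\zeta'}(s)\le q\,\Delta_\zeta(s)+(q-q^{-1})\,\alpha.\tag{3}$$

**Proof.** Since $(q+1)/(q-1)=1/\rho$, the points
$$\xi=\frac{q\zeta-\zeta'}{q-1},\qquad \xi'=\frac{q\zeta'-\zeta}{q-1}$$
lie in $\mu+K$. Choose $\hat s\in\mathcal O_\alpha(\xi)\cap\mathcal O_\alpha(\xi')$. For each $s$, the affine function $\Theta_s(\nu)=\alpha+g_\nu(\hat s)-g_\nu(s)$ is nonnegative at $\xi$ and $\xi'$. This says that
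$$q^{-1}\Theta_s(\zeta)\le\Theta_s(\zeta')\le q\,\Theta_s(\zeta).$$
Put $\Theta=\min_s\Theta_s$. Then $\Theta_s(\nu)=\Theta(\nu)+\Delta_\nu(s)$ and $\Theta\le\Theta_{\hat s}=\alpha$. Hence
$$\Delta_{\zeta'}(s)=\Theta_s(\zeta')-\Theta(\zeta')\le q\big(\Theta(\zeta)+\Delta_\zeta(s)\big)-q^{-1}\Theta(\zeta),$$
and (3) follows. □

With $\alpha=\varepsilon$, inequality (3) gives (2) whenever
$$\Psi(\rho):=\kappa q+q-q^{-1}=\kappa\frac{1+\rho}{1-\rho}+\frac{4\rho}{1-\rho^2}\le1.$$
Let $\rho_\kappa\in(0,1)$ solve $\Psi(\rho_\kappa)=1$, and define
$$C_\kappa=\rho_\kappa^{-2}=\left(\frac{2+\kappa+\sqrt{5+4\kappa}}{1-\kappa}\right)^2.$$
For $\kappa=0$, the number $q$ is the golden ratio, and $C_0=9+4\sqrt5$ is its sixth power.

**Theorem 5.2.** *For every $\mu$, we have $T_{\rm pt}(\mu)\le T_{\rm set}(\mu)\le C_\kappa T_{\rm pt}(\mu)$.*

**Proof.** A set that is solvable for the set task is solvable for the point task. If $\mu+E(A,r)$ is solvable for the point task, Lemma 5.1 shows that $\mu+E(A,\rho_\kappa r)$ is solvable for the set task. □

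### 5.2 Finite confidence

The next result compares Algorithm 1 with any competitor that returns one decision, even a competitor designed for the true instance. Put
$$H=f^2\Big(1+\frac{\sigma^2}{\gamma^3\varepsilon_0^2}\Big),$$
which depends on neither $\mu$ nor $\delta$.

**Theorem 5.3.** *Suppose Assumption 2 holds, and let $\delta\in(0,1)$ and $\gamma\in(0,1/14]$. Let $N(\mu)$ be the expected number of samples taken at $\mu$ by any $\delta$-PAC algorithm for the point task. Then Algorithm 1 for the set task satisfies*
$$\mathbb E_\mu\tau\le\frac{C_\kappa}{1-13\gamma}\,N(\mu)+cH\qquad\text{for every }\mu.$$

No single algorithm can avoid an additive term of order $\sigma^2f^2/\varepsilon^2$, whatever constant replaces $C_\kappa$.

**Proposition 5.4.** *Suppose Assumption 2 holds, $\varepsilon\le\sigma$, $\delta\le1/25$, and $f$ exceeds an absolute constant. Let $\mathcal D$ be the unit ball of $\mathbb R^f$ and $\phi(s)=s$. Put $S=\{\mu:0.7\varepsilon\le\|\mu\|_2\le0.8\varepsilon\}$.*

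1. *Some $\delta$-PAC algorithm for the point task has $\sup_S\mathbb E_\mu\tau\le c\sigma^2f\ell/\varepsilon^2$.*
2. *Every $\delta$-PAC algorithm for the set task has $\sup_S\mathbb E_\mu\tau\ge\sigma^2f^2/(300\varepsilon^2)$.*

The additive term pays for finding the right set. Certifying a correct guess is cheap even at moderate confidence.

**Theorem 5.5.** *Suppose Assumption 2 holds and $\delta\le1/25$, and let $N$ be as in Theorem 5.3. For each $\mu$ there is a $\delta$-PAC algorithm for the set task, depending on $\mu$, with*
$$\mathbb E_\mu\tau\le\frac{8000}{(1-\kappa)^2}\,N(\mu)+3f+6.$$

This algorithm runs the point algorithm on magnified and reflected copies of the environment. We have not optimized the constant $8000$.

## 6 UNIVARIATE POLYNOMIAL REWARDS

The polynomial model, which is the main example of Bhat and Amballa [2022], already forces the constant $C_\kappa$.

**Theorem 6.1.** *Let $\mathcal D$ be a nondegenerate compact interval and $\phi(s)=[1,s,\dots,s^{f-1}]^T$ with $f\ge6$. For every $\varepsilon>0$ and $\kappa\in[0,1)$,*
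$$\sup_\mu\frac{T_{\rm set}(\mu)}{T_{\rm pt}(\mu)}=C_\kappa.$$

The nearly extremal polynomials have three narrow peaks close together. The middle peak is a safe single answer, while an outer peak is hard to either include or exclude. By Theorems 3.1 and 4.1, no algorithm satisfies the bound of Theorem 5.3 on this model with a factor below $C_\kappa$, even with an additive term $o(\ell)$.

## 7 CONCLUSION

For Gaussian linear bandits with an unrestricted parameter, keeping every optimal decision multiplies the high-confidence sample complexity by at most $9+4\sqrt5$, and this bound is sharp. We leave open the best constant in Theorem 5.5 and an efficient implementation of step 4 of Algorithm 1.

## A PROOF OF LEMMA 2.1

We use the following elementary bound here and later:
$$|\Delta_\zeta(s)-\Delta_{\zeta'}(s)|\le2\|g_\zeta-g_{\zeta'}\|_\infty.\tag{4}$$
By (1), any two elements of $\mu+B(b)+E(A_0,\varepsilon_0/(8\sqrt f))$ satisfy $\|g_\zeta-g_{\zeta'}\|_\infty\le\varepsilon_0/2$. So (2) holds, and this set is solvable for both tasks. The bound $r(\mu,b)\ge r(\mu)-b$ follows from $B(b)\subseteq E(A,b)$, and $r(\mu,b)\le r(\mu)$ is immediate.

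If $g_u$ is nonconstant, then $\mathcal O_\varepsilon(\mu+tu)$ and $\mathcal O_\varepsilon(\mu-tu)$ are disjoint for large $t$. By (1), $r(\mu)\le t\|g_u\|_\infty<\infty$.

The second assertion follows from (2) for the set task, and from compactness of the sets $\mathcal O_\varepsilon(\zeta)$ for the point task. □

## B PROOFS OF THEOREMS 3.1 AND 3.2

When we run an algorithm for a fixed number of steps, we let it sample a fixed decision after it stops. Histories include its internal randomness.

**Proof of Theorem 3.1.** Fix $R>r(\mu)$ and $\gamma\in(0,1/2)$. By Lemma 2.1, each $A\in\mathcal M$ has a finite unsolvable set $Z_A$ whose elements satisfy $\|\zeta-\mu\|_A<R$. These strict inequalities persist in a neighborhood of $A$. Compactness of $\mathcal M$ now gives a finite set $Z$, independent of $\delta$, with the following property: for every design $A$ and every answer, the answer is wrong for some $\zeta\in Z$ with $\|\zeta-\mu\|_A<R$.

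Run the algorithm for $n=\lfloor(1-2\gamma)2\sigma^2\ell/R^2\rfloor$ steps, and put $\hat A=n^{-1}\sum_{t\le n}\phi(s_t)\phi(s_t)^T$. The event $\{\tau\le n\}$ is covered by the events
$$G_\zeta=\{\tau\le n,\ \text{the answer is wrong for }\zeta,\ \|\zeta-\mu\|_{\hat A}<R\},\qquad\zeta\in Z.$$
On histories of length $n$,
$$\ln\frac{d\mathbb P_\mu}{d\mathbb P_\zeta}=\frac{n\|\zeta-\mu\|_{\hat A}^2}{2\sigma^2}+M_\zeta,\qquad M_\zeta=\frac1{\sigma^2}\sum_{t\le n}\big(y_t-g_\mu(s_t)\big)g_{\mu-\zeta}(s_t).$$
Under $\mathbb P_\mu$, the sum $M_\zeta$ has martingale increments and variance at most $n\|g_{\mu-\zeta}\|_\infty^2/\sigma^2=O(\ell)$. Therefore
$$\mathbb P_\mu(G_\zeta)\le e^{(1-\gamma)\ell}\,\mathbb P_\zeta(G_\zeta)+\mathbb P_\mu(M_\zeta>\gamma\ell)\le\delta^\gamma+O(1/\ell).$$
Thus $\mathbb P_\mu(\tau\le n)\to0$. Let $\gamma\downarrow0$ and $R\downarrow r(\mu)$ to finish. □

The next proof replaces the finite set $Z$ by a Gaussian mixture, a device used for confidence sets by Abbasi-Yadkori et al. [2011].

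**Proof of Theorem 3.2.** Put $\beta=3f\ln(1/\gamma)\ge5$ and
$$n=\frac{T_{\rm pt}(\mu)\,(\ell-5\beta/\gamma)}{(1+\gamma)(1+2\gamma)}.$$
We may assume $n>0$. Run the algorithm for $\lfloor n\rfloor$ steps, and define
$$V=\sum_t\phi(s_t)\phi(s_t)^T,\qquad U=\sum_t\phi(s_t)\big(y_t-g_\mu(s_t)\big),\qquad W=\gamma\,(\mathbb E_\mu V+nA_0).$$
Let $\mathbb Q$ be the law of the history when the parameter is $\mu+u$ with $u\sim\mathcal N(0,\sigma^2W^{-1})$. Completing the square gives
$$\frac{d\mathbb Q}{d\mathbb P_\mu}=J^{-1}e^{X^2/2},\qquad J=\det(I+W^{-1}V)^{1/2},\qquad X=\frac{\|U\|_{(V+W)^{-1}}}{\sigma}.$$
The posterior law of $u$ is $\mathcal N(m,\sigma^2(V+W)^{-1})$, where $\|m\|_{V+W}=\sigma X$.

Let $G$ be the event that $\operatorname{tr}(W^{-1}V)\le f/\gamma^2$ and $d\mathbb Q/d\mathbb P_\mu\le1/\gamma$. Since $\mathbb E_\mu\operatorname{tr}(W^{-1}V)\le f/\gamma$, Markov's inequality gives $\mathbb P_\mu(G)\ge1-2\gamma$. On $G$, the arithmetic-geometric mean inequality gives $J\le(1+\gamma^{-2})^{f/2}\le\gamma e^\beta$. Hence $X^2\le2\beta$ and $d\mathbb Q/d\mathbb P_\mu\ge e^{-\beta}$ on $G$.

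Suppose $\tau\le n$ and the answer is $\hat s$. The matrix $V+W$ is a design multiplied by at most $(1+2\gamma)n$. So, for each $R>r_{\rm pt}(\mu)$, there are $u$ and $s$ with
$$\|u\|_{V+W}\le R\sqrt{(1+2\gamma)n},\qquad g_{\mu+u}(s)-g_{\mu+u}(\hat s)>\varepsilon.$$
For this $s$, the last inequality defines a half-space of parameters for which $\hat s$ is wrong. Put $x=r_{\rm pt}(\mu)\sqrt{(1+2\gamma)n}/\sigma$. The posterior probability of error is then at least the standard normal tail at $x+X$. The tail at $t\ge0$ is at least $e^{-1-(t+1)^2/2}$. Consequently
$$\delta\ge\mathbb P_\mu(G\cap\{\tau\le n\})\,\exp\Big(-\beta-1-\tfrac12\big(x+\sqrt{2\beta}+1\big)^2\Big).$$
Since $\sqrt{2\beta}+1\le2\sqrt\beta$, the choice of $n$ yields
$$\tfrac12\big(x+\sqrt{2\beta}+1\big)^2\le(1+\gamma)\frac{x^2}2+2\Big(1+\frac1\gamma\Big)\beta\le\ell-\frac\beta\gamma.$$
Also $\beta+1+\ln(1/\gamma)\le\beta/\gamma$. Thus $\mathbb P_\mu(G\cap\{\tau\le n\})\le\gamma$, and so $\mathbb E_\mu\tau\ge(1-3\gamma)n$. This implies the theorem. □

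## C PROOFS OF THEOREMS 4.1 AND 5.3

Call one pass through steps 3–7 of Algorithm 1 a phase, and write $d=\|g_\nu-g_\mu\|_\infty$.

**Lemma C.1.** *Under Assumption 1, Algorithm 1 is $\delta$-PAC. In every phase, conditionally on the earlier phases, $\mathbb P_\mu(d>b)\le\gamma$ and $\mathbb E_\mu d^2\le b^2$. If the conditional expectation of $r(\nu,b)^{-2}$ is at most $\omega$ in every phase, then*
$$\mathbb E_\mu\tau\le(1-\gamma)^{-4}\,2\sigma^2\ell\,\omega+cH.\tag{5}$$

**Proof.** Consider least squares on a fixed sample with nonsingular Gram matrix $V$. The error $v$ satisfies $\|v\|_V=\|Y\|_2$, where $Y=V^{-1/2}\sum_t\phi(s_t)\eta_t$ and $\mathbb Ee^{x^TY}\le e^{\sigma^2\|x\|_2^2/2}$ for all $x$. Averaging over $x\sim\mathcal N(0,(1-\gamma)\sigma^{-2}I)$ gives $\mathbb E\exp\big((1-\gamma)\|Y\|_2^2/(2\sigma^2)\big)\le\gamma^{-f/2}$. Hence
$$\mathbb E\|v\|_V^2\le\sigma^2f,\qquad\mathbb P(\|v\|_V>t)\le\gamma^{-f/2}e^{-(1-\gamma)t^2/(2\sigma^2)}.\tag{6}$$

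In step 6 we have $V\succeq nA$. By (6), $\mu-\hat\mu\in E(A,r)$ except with conditional probability $2^{-j}\delta$. If this inclusion holds and the algorithm stops, then $\mu\in\nu+B(b)+E(A,r)$, so the answer is correct. The total error probability is at most $\delta$.

Both estimates in a phase have $V\succeq n_0A_0$. By (1) and (6), their errors satisfy $\mathbb E\|g_v\|_\infty^2\le\gamma b^2/18$. Each error therefore lies in $B(b/3)$ except with probability $\gamma/2$. This gives the bounds on $d$. It also shows that each phase stops with conditional probability at least $1-\gamma$.

Phase $j$ is thus reached with probability at most $\gamma^{j-1}$. Its cost is at most
$$2n_0+6f^2+\frac{2\sigma^2}{(1-\gamma)^3r(\nu,b)^2}\Big(\ell+j\ln2+\frac f2\ln\frac1\gamma\Big).$$
Use $\omega$ for the term containing $\ell$, and the bound $r(\nu,b)^{-2}\le64f/\varepsilon_0^2$ from Lemma 2.1 for the others. Summing over $j$ gives (5). □

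**Proof of Theorem 4.1.** If $d\le b$, then $r(\nu,b)\ge r(\mu,2b)\ge r(\mu)-2b$. For small $\delta$ we may therefore take
$$\omega=(r(\mu)-2b)^{-2}+64\gamma f/\varepsilon_0^2.$$
As $\delta\to0$, we have $\omega\to r(\mu)^{-2}$ and $H=O(\ell^{3/4})$. Apply Lemma C.1. □

**Proof of Theorem 5.3.** Let $R<r_{\rm pt}(\mu)$, and choose $K=E(A,R)$ so that $\mu+K$ is solvable for the point task. By (4), the sets $\mathcal O_{\varepsilon+2d}(\xi)$, $\xi\in\nu+K$, have a common element. Put
$$\lambda=\frac{1-\gamma}{1+2d/\varepsilon},\qquad\rho=\lambda\rho_\kappa,\qquad q=\frac{1+\rho}{1-\rho}<2.$$
The function $\Psi$ is convex, with $\Psi(0)=\kappa$ and $\Psi(\rho_\kappa)=1$. Hence
$$q-q^{-1}\le\Psi(\rho)-\kappa\le\lambda(1-\kappa).$$
Let $\zeta,\zeta'\in\nu+B(b)+\rho K$ and $s\in\mathcal O_{\kappa\varepsilon}(\zeta)$. Inequalities (3) and (4) give
$$\begin{aligned}\Delta_{\zeta'}(s)&\le2b+q(\kappa\varepsilon+2b)+(q-q^{-1})(\varepsilon+2d)\\&\le6b+\kappa\varepsilon+\lambda(1-\kappa)(\varepsilon+2d)\le\varepsilon.\end{aligned}$$
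Letting $R\uparrow r_{\rm pt}(\mu)$, we obtain $r_{\rm set}(\nu,b)\ge\lambda\rho_\kappa r_{\rm pt}(\mu)$.

Lemma C.1 gives $\mathbb E(1+2d/\varepsilon)^2\le(1+\gamma/4)^2\le(1-\gamma)^{-1}$. We may thus take $\omega=(1-\gamma)^{-3}C_\kappa r_{\rm pt}(\mu)^{-2}$ in (5), so that
$$\mathbb E_\mu\tau\le(1-\gamma)^{-7}C_\kappa T_{\rm pt}(\mu)\,\ell+cH.$$
By Theorem 3.2,
$$T_{\rm pt}(\mu)\,\ell\le\frac{N(\mu)}{1-6\gamma}+\frac{15f}{\gamma^2}\,T_{\rm pt}(\mu).$$
Lemma 2.1 with $\kappa=0$ gives $T_{\rm pt}(\mu)\le128\sigma^2f/\varepsilon^2$. Since $C_\kappa\le36/(1-\kappa)^2$, the last term contributes at most $cH$. Finally, $(1-\gamma)^7(1-6\gamma)\ge1-13\gamma$. □

## D PROOF OF PROPOSITION 5.4

The procedures in this appendix and the next repeat independent trials and might never stop. We give each a **backup**: run Algorithm 1 at level $\delta/2$ alongside it, with one fresh sample per trial, and return the first answer produced. This ensures termination and adds at most $\delta/2$ to the error probability.

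**Part 1.** The decision $0$ is correct exactly when $\|\mu\|_2\le\varepsilon$. Maiti et al. [2026] showed that the norm can be estimated at a cost linear in $f$. A simple test suffices here.

In each trial, draw $s$ uniformly from the unit sphere and average $\lceil f\sigma^2/\varepsilon^2\rceil$ rewards at $s$. Accept if the average has absolute value at most $\varepsilon/\sqrt f$. The acceptance probability is nonincreasing in $\|\mu\|_2$. For fixed $\|\mu\|_2/\varepsilon$, it converges as $f\to\infty$, uniformly in $\sigma\ge\varepsilon$, to
$$\mathbb P\big(|\mathcal N(0,1+\|\mu\|_2^2/\varepsilon^2)|\le1\big).$$
So there are absolute constants $p,\beta>0$ such that, for large $f$, it is at least $p+\beta$ on $S$ and at most $p-\beta$ when $\|\mu\|_2>\varepsilon$.

Let $X_j$ be the number of acceptances in $j$ trials, minus $jp$. Answer $0$ once $X_j\ge\ln(2/\delta)/(8\beta)$. If $\|\mu\|_2>\varepsilon$, then $e^{8\beta X_j}$ is a supermartingale by Hoeffding's lemma, and Ville's inequality bounds the probability of this answer by $\delta/2$. On $S$, Wald's identity bounds the expected number of trials by $c\ell$. Adding the backup completes the construction.

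**Part 2.** Let $N=\sup_S\mathbb E_\mu\tau$, which we may assume finite. Run the algorithm for $n=\lfloor25N\rfloor$ steps with $\mu\sim\mathcal N(0,vI)$, where $v=(0.75\varepsilon)^2/f$. For large $f$, $\mathbb P(\mu\in S)\ge0.96$. The event
$$G=\{\mu\in S,\ \tau\le n,\ \text{the answer is correct}\}$$
then has probability at least $0.88$. So its posterior probability exceeds $1/2$ with probability at least $0.76$.

The posterior is Gaussian and hence symmetric about its mean $m$. When it gives $G$ probability above $1/2$, the answer is correct for two parameters $\zeta,\zeta'\in S$ with $\zeta+\zeta'=2m$. The decision $s=\zeta/\|\zeta\|_2$ is optimal for $\zeta$, so
$$\varepsilon\ge\Delta_{\zeta'}(s)=\|\zeta'\|_2+\|\zeta\|_2-2s^Tm\ge1.4\varepsilon-2\|m\|_2.$$
It follows that $\mathbb E\|m\|_2^2\ge0.03\varepsilon^2$.

The posterior covariance satisfies
$$\Big(v^{-1}I+\sigma^{-2}\sum_ts_ts_t^T\Big)^{-1}\succeq vI-v^2\sigma^{-2}\sum_ts_ts_t^T.$$
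The law of total variance therefore gives $\mathbb E\|m\|_2^2\le nv^2/\sigma^2$. Comparing the two bounds yields $N\ge\sigma^2f^2/(300\varepsilon^2)$. □

## E PROOF OF THEOREM 5.5

We need two facts. The first is the duality behind the theorem of Elfving [1952]. For $y\in\mathbb R^f$, put $L(y)=\max\{y^Tw:\|g_w\|_\infty\le1\}$. The bipolar theorem and Carathéodory's theorem give a representation
$$y=\sum_{i=1}^{f+1}c_i\phi(p_i),\qquad\sum_i|c_i|=L(y),\tag{7}$$
which can be selected measurably in $y$.

Second, if $s_\pm\in\mathcal O_\varepsilon(\mu\pm u)$, then for all $s,s'$,
$$g_u(s)-g_u(s')\le2\varepsilon+\Delta_\mu(s)+\Delta_\mu(s')+g_u(s_+)-g_u(s_-).\tag{8}$$
This is the sum of $g_u(s)-g_u(s_+)\le\varepsilon+\Delta_\mu(s)$ and $g_u(s_-)-g_u(s')\le\varepsilon+\Delta_\mu(s')$.

Let $\mathcal A$ be the given point algorithm. We may assume that $N=N(\mu)$ is finite.

**Lemma E.1.** *If $s,s'\in\mathcal O_\varepsilon(\mu)$, then $L(\phi(s)-\phi(s'))^2\le32\varepsilon^2N/(\sigma^2\ell)$.*

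**Proof.** Lemma 19 of Kaufmann et al. [2016] and Lemma A.1 of Bhat and Amballa [2022] give, for each event $G$ determined when $\mathcal A$ stops,
$$\frac{N\|g_w\|_\infty^2}{2\sigma^2}\ge\mathrm{kl}\big(\mathbb P_\mu(G),\mathbb P_{\mu+w}(G)\big),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Suppose $N\|g_w\|_\infty^2<\sigma^2\ell/2$. Since $\mathrm{kl}(1/2,\delta)\ge\ell/4$, the answer of $\mathcal A$ lies in $\mathcal O_\varepsilon(\mu+w)$ with $\mathbb P_\mu$-probability above $1/2$. The same holds for $-w$, so the two sets intersect. Taking $s_+=s_-$ in (8) gives $g_w(s)-g_w(s')\le4\varepsilon$. The lemma follows by homogeneity. □

**Proof of Theorem 5.5.** Put
$$\theta=\frac{1+\kappa}2,\qquad\mathcal F=\mathcal O_{\theta\varepsilon}(\mu),\qquad k=\Big\lceil\frac{484}{(1-\kappa)^2}\Big\rceil,\qquad a=\sqrt k.$$
Let $\zeta$ be the true parameter and $u=a(\zeta-\mu)$. If $\bar y$ is the average of $k$ rewards at $s$, then
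$$g_\mu(s)\pm a\big(\bar y-g_\mu(s)\big)\sim\mathcal N\big(g_{\mu\pm u}(s),\sigma^2\big).$$
We can therefore simulate the instances $\mu\pm u$ at a cost of $k$ samples per query.

*One trial.* Run $\mathcal A$ on both simulated instances to get answers $s_+$ and $s_-$. Reject unless both lie in $\mathcal O_\varepsilon(\mu)$. Otherwise estimate $z=g_u(s_+)-g_u(s_-)$ as follows.

Apply (7) to $y=\phi(s_+)-\phi(s_-)$, discard zero coefficients, and write $L=L(y)$. Put $n=k\sigma^2L^2\ell/(8\varepsilon^2)$. Sample $p_i$ exactly $\lceil n|c_i|/L\rceil$ times, and let $\bar y_i$ be the average. Then
$$\hat z=a\sum_ic_i\big(\bar y_i-g_\mu(p_i)\big)$$
is Gaussian with mean $z$ and variance at most $8\varepsilon^2/\ell$. If $L=0$, the sum is empty and $\hat z=z=0$. Accept if $\hat z\le4\varepsilon$, and reject otherwise. Each one-sided deviation of $\hat z$ by $4\varepsilon$ has probability at most $\delta$.

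*False acceptance.* Suppose both runs of $\mathcal A$ are correct and $z\le8\varepsilon$. Then (8) gives
$$g_\zeta(s)-g_\zeta(s')\le(1+a^{-1})\Delta_\mu(s')-(1-a^{-1})\Delta_\mu(s)+10\varepsilon/a.$$
Note that $11/a\le(1-\kappa)/2$. If $s'\in\mathcal F$, the right side is at most $\theta\varepsilon+11\varepsilon/a\le\varepsilon$. If $s\notin\mathcal F$ and $s'$ is optimal for $\mu$, it is strictly less than $-\theta\varepsilon+11\varepsilon/a\le-\kappa\varepsilon$. Thus $\mathcal F$ is correct for $\zeta$. So whenever $\mathcal F$ is wrong for $\zeta$, a trial accepts with probability at most $3\delta$.

*The algorithm.* Repeat trials, with the backup of Appendix D, and return $\mathcal F$ once acceptances exceed rejections by two. If $\mathcal F$ is wrong, the gambler's ruin formula bounds the probability of this event by $(3\delta/(1-3\delta))^2\le\delta/2$. The algorithm is therefore $\delta$-PAC.

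*Cost at $\mu$.* If $\zeta=\mu$, then $u=0$ and a trial rejects with probability at most $3\delta$. The expected number of trials is at most $2/(1-6\delta)<2.64$. Lemma E.1 gives $n\le4kN$, so a trial and its backup sample cost at most $6kN+f+2$ in expectation. Wald's identity and $k\le485/(1-\kappa)^2$ give the stated bound. □

## F PROOF OF THEOREM 6.1

By Theorem 5.2, only the lower bound on the supremum is needed. An affine change of variable lets us take $\mathcal D=[0,1]$. Write $\rho=\rho_\kappa$ and fix $\gamma\in(0,1)$.

Let $\Lambda=L(\phi'(0))>0$, and choose $w$ with $\|g_w\|_\infty=1$ and $g_w'(0)=\Lambda$. Apply (7) to $\phi'(0)$, and let $A_1$ be the design with weights $|c_i|/\Lambda$. The Cauchy–Schwarz inequality gives $|g_u'(0)|\le\Lambda\|u\|_{A_1}$ for all $u$. Put $A=(1-\gamma)A_1+\gamma A_0$, which is nonsingular.

For small $h>0$, let
$$s_1=\frac h{1+\rho},\qquad s_2=s_1+\frac{(1+\kappa)h}{1-\rho},\qquad R=\frac\varepsilon{\Lambda h}.$$
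For $M>0$, define $\zeta$ and $\mu$ by
$$g_\zeta(s)=-Ms(s-s_1)^2(s-s_2)^2-\kappa\varepsilon\Big(\frac{s(s-s_1)}{s_2(s_2-s_1)}\Big)^2,\qquad\mu=\zeta-\rho Rw.$$
This is possible because $f\ge6$. We have $g_\zeta\le0$ on $\mathcal D$, $g_\zeta(0)=g_\zeta(s_1)=0$ and $g_\zeta(s_2)=-\kappa\varepsilon$.

Write $x=g_u'(0)/\Lambda$. Since $g_{\mu+Ru}=g_\zeta+Rg_{u-\rho w}$, Taylor's formula for $g_{u-\rho w}$ gives
$$g_{\mu+Ru}(0)-g_{\mu+Ru}(s_1)=\varepsilon\,\frac{\rho-x}{1+\rho}+O(h),\tag{9}$$
$$g_{\mu+Ru}(s_2)-g_{\mu+Ru}(s_1)=\varepsilon\Big(\frac{(1+\kappa)(x-\rho)}{1-\rho}-\kappa\Big)+O(h).\tag{10}$$
The error terms do not depend on $M$ and are uniform for $u$ in a bounded set.

*The point task.* If $u\in E(A,1-\gamma)$, then $|x|\le\sqrt{1-\gamma}<1$. For small $h$, both (9) and (10) are therefore below $\varepsilon$ throughout this compact ellipsoid. Now
$$\max_{u\in E(A,1-\gamma)}\big[g_{\mu+Ru}(s)-g_{\mu+Ru}(s_1)\big]=F(s)-Ms(s-s_1)^2(s-s_2)^2,$$
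where $F$ is continuous, independent of $M$, and below $\varepsilon$ at $0$, $s_1$ and $s_2$. For fixed $h$ and large $M$, the right side is at most $\varepsilon$ on $\mathcal D$. So $s_1$ is correct throughout $\mu+E(A,(1-\gamma)R)$, and
$$r_{\rm pt}(\mu)\ge(1-\gamma)R.$$

*The set task.* We have $s_2\in\mathcal O_{\kappa\varepsilon}(\zeta)$. Let $\zeta'=\mu-(1+\gamma)\rho Rw$. Subtract (10) from (9) at $x=-(1+\gamma)\rho$ and use $\Psi(\rho)=1$. This gives
$$g_{\zeta'}(0)-g_{\zeta'}(s_2)=\varepsilon+\gamma\varepsilon_0/2+O(h),$$
which exceeds $\varepsilon$ for small $h$. The pair $\{\zeta,\zeta'\}$ thus violates (2). By (1), it lies in $\mu+E(A',(1+\gamma)\rho R)$ for every design $A'$. Hence
$$r_{\rm set}(\mu)\le(1+\gamma)\rho R.$$

Choosing first $h$ small and then $M$ large, we obtain
$$\frac{T_{\rm set}(\mu)}{T_{\rm pt}(\mu)}\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^2C_\kappa.$$
Let $\gamma\downarrow0$. □
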